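\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\arXiv}[1]{\href{http://arxiv.org/abs/#1}{arXiv:#1}}
\newcommand{\rank}{\operatorname{rk}}
\newcommand{\Mat}{\operatorname{Mat}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\CC}{\mathbb{C}}
\def\leq{\leqslant}
\def\geq{\geqslant}
\def\bibaut#1{{\sc #1}}

\begin{document}

\title[A short proof of the Massarenti--Raviolo bound]{A Short Proof of the Massarenti--Raviolo Bound for the Rank of Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $n\geq 2$ and $1\leq p\leq n$ we give a short, self-contained proof of the lower bound $(1+\frac{p}{p+1})nm+n^2-\big(2\binom{2p}{p+1}-\binom{2p-2}{p-1}+2\big)n$ of Massarenti and Raviolo for the rank of the product of an $n\times n$ matrix and an $n\times m$ matrix. The main step is an induction based on one block triangular matrix. For $3\leq p<n$ it also lowers the coefficient of the error term to $\frac{1}{p+1}\binom{2p+2}{p+1}+2p$. The boundary case $p=n$ rests on an argument of Shitov, which we include.
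\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}
A basic problem of algebraic complexity theory asks how many products are needed to multiply two matrices. Denote by $M_{n,l,m}$ the bilinear map
\[
\Mat_{n\times l}(\CC)\times\Mat_{l\times m}(\CC)\to\Mat_{n\times m}(\CC),\qquad (X,Y)\mapsto XY.
\]
Its \textit{rank} $\rank(M_{n,l,m})$ is the least length $r$ of an identity
\begin{equation}\label{dec}
XY=\sum_{i=1}^{r}\alpha_i(X)\beta_i(Y)\gamma_i,
\end{equation}
where the $\alpha_i,\beta_i$ are linear forms and the $\gamma_i$ are $n\times m$ matrices.

For square matrices, the commutator equations of \textit{V. Strassen} \cite{S} give the lower bound $\frac32n^2$, which \textit{M. Bl\"aser} \cite{B} raised to $\frac52n^2-3n$. \textit{J.M. Landsberg} \cite{L} reached $3n^2-o(n^2)$ by means of the equations he had found with \textit{G. Ottaviani} \cite{LO}. His bound is $(3-\frac1{p+1})n^2-\big(1+2p\binom{2p}{p-1}\big)n$ for $p<n$. \textit{A. Massarenti} and \textit{E. Raviolo} \cite{MR} then reduced the coefficient of the error term to
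\[
c_p=2\binom{2p}{p+1}-\binom{2p-2}{p-1}+2.
\]
The purpose of this note is to give a simpler proof of their theorem.

\begin{Theorem}\label{main}
Let $n\geq2$, $m\geq 1$ and $1\leq p\leq n$. Then
\begin{equation}\label{mp}
\rank(M_{n,n,m})\geq \Big(1+\frac{p}{p+1}\Big)nm+n^2-c_p\,n.
\end{equation}
In particular $\rank(M_{n,n,n})\geq (3-\frac{1}{p+1})n^2-c_p\,n$.
\end{Theorem}

The statement in \cite{MR} also allows $n=p=1$. There (\ref{mp}) reads $m\geq\frac32m-2$, which is true for $m\leq4$ and false for $m\geq5$. This is the only reason for the hypothesis $n\geq 2$.

For $1\leq p<n$ our argument gives
\begin{equation}\label{new}
\rank(M_{n,n,m})\geq \Big(1+\frac{p}{p+1}\Big)nm+n^2-\Big(\frac1{p+1}\binom{2p+2}{p+1}+2p\Big)n.
\end{equation}
The new coefficient is smaller than $c_p$ as soon as $p\geq3$, asymptotically by a factor $7p/16$. For instance, when $p=4$ it is $58.4$, while $c_4=94$.

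We keep the general scheme of \cite{B,L,MR}. One looks for $2p+1$ matrices whose Landsberg--Ottaviani determinant is non-zero and which involve few vectors of a prescribed basis. In \cite{L} and \cite{MR} the non-triviality of this determinant is quoted from \cite{LO}. In \cite{MR} the determinant is then rewritten in terms of a large matrix of commutators, which is factored step by step according to the pattern of its entries.

Instead, we choose the matrices one at a time, and require their \textit{rectangular corners} to have non-zero Landsberg--Ottaviani determinant as well. With this stronger inductive hypothesis, each step can be read off from the triangular matrix (\ref{tri}). That matrix shows both that the next determinant is non-trivial and how many basis vectors it needs. This induction is the new ingredient; no result of \cite{LO,L,MR} is assumed.

Section \ref{pre} fixes the notation and recalls two known inequalities. In Section \ref{lo} we describe the Landsberg--Ottaviani maps and the bound they give. Section \ref{kl} contains the Key Lemma and the proof of Theorem \ref{main}. Lemma \ref{two} serves only for $p=n$, and Lemma \ref{small} only for $p\leq2$; neither is needed for (\ref{new}).

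\section{Preliminaries and Notation}\label{pre}
\subsubsection*{Coordinates and weight}
Fix a decomposition (\ref{dec}) of $M_{n,n,m}$ of length $r=\rank(M_{n,n,m})$. If all the $\alpha_i$ vanish at $X$, then $XY=0$ for every $Y$, so $X=0$. After reordering, we may therefore use $\alpha_1,\dots,\alpha_{n^2}$ as coordinates on $\Mat_{n\times n}(\CC)$. A \textit{coordinate subspace} is one defined by the vanishing of some coordinates. The \textit{weight} of a tuple $(X_1,\dots,X_k)$ of $n\times n$ matrices is the number of indices $i\leq n^2$ such that $\alpha_i(X_j)\neq0$ for some $j$. Equivalently, it is the dimension of the smallest coordinate subspace containing all the $X_j$.

\subsubsection*{Two known inequalities}
The first is a standard instance of the substitution method.

\begin{Lemma}\label{peel}
If $n\geq 2$, then $\rank(M_{n,n,m})\geq\rank(M_{n-1,n-1,m})+2m$.
\end{Lemma}
\begin{proof}
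The identity $\tr(Z^tXY)=\tr(Y^tX^tZ)$ shows that $\rank(M_{s,l,m})=\rank(M_{l,s,m})$. So it suffices to prove $\rank(M_{s,l,m})\geq\rank(M_{s,l-1,m})+m$ for $s\geq1$, $l\geq2$, and to apply this twice.

In a decomposition of $M_{s,l,m}$ the only common zero of the $\beta_i$ is $Y=0$. Hence $m$ of them are independent on the space of matrices supported in the last row. Given the first $l-1$ rows $Y'$ of $Y$, there is a unique last row for which these $m$ forms vanish, and it depends linearly on $Y'$. Taking $X=(X'\ \ 0)$, we get a decomposition of $X'Y'$ with $m$ fewer terms.
\end{proof}

The second inequality and its proof are due to \textit{Y. Shitov} \cite{Sh}; see also \cite[Section 2]{Y}.

\begin{Lemma}\label{two}
$\rank(M_{2,2,m})\geq\frac72m$.
\end{Lemma}
\begin{proof}
In a shortest decomposition no $\alpha_i$ vanishes at a general matrix of rank one. Changing bases and rescaling, we may assume $\alpha_i(E_{11})=1$ for all $i$, where the $E_{kj}$ are the matrix units. Put $D(X)=\diag(\alpha_1(X),\dots,\alpha_r(X))$ and $D_{kj}=D(E_{kj})$, so that $D_{11}=Id$. Let $B_j:\CC^m\to\CC^r$ be the restriction of $(\beta_1,\dots,\beta_r)$ to the $j$-th row, and let $C_k:\CC^r\to\CC^m$ send $z$ to the $k$-th row of $\sum z_i\gamma_i$. Then (\ref{dec}) says that
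\[
C_kD(X)B_j=X_{kj}\,Id_m.
\]
The space $K=\ker C_1\cap\ker C_2$ has dimension $r-2m$, and contains the images of $B_2$, $D_{21}B_2$ and $D_{12}B_2-B_1$. The map $B_2$ is injective, and its image is killed by $C_2D_{12}$ and by $C_2D_{21}$. So these two maps have rank at most $r-3m$ on $K$. Since diagonal matrices commute,
\[
C_2D_{12}(D_{21}B_2)-C_2D_{21}(D_{12}B_2-B_1)=C_2D_{21}B_1=Id_m,
\]
and therefore $m\leq2(r-3m)$.
\end{proof}

\section{Landsberg--Ottaviani equations}\label{lo}
Let $e_1,\dots,e_k$ be the standard basis of $\CC^k$. Following \cite{LO}, to a tuple $\mathbf X=(X_1,\dots,X_k)$ of $s\times t$ matrices we associate the linear maps
\begin{equation}\label{kos}
T^i(\mathbf X):\Lambda^i\CC^k\otimes\CC^t\to\Lambda^{i+1}\CC^k\otimes\CC^s,\qquad
\omega\otimes y\mapsto\sum_{j=1}^k(e_j\wedge\omega)\otimes X_jy.
\end{equation}
For a tuple of $2p+1$ square matrices, the source and the target of $T^p(\mathbf X)$ have the same dimension. We call such a tuple \textit{regular} if $T^p(\mathbf X)$ is invertible. The next lemma is the counting argument of \cite{L}, which extends that of \cite{B}.

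\begin{Lemma}\label{count}
If there is a regular $(2p+1)$-tuple of $n\times n$ matrices of weight at most $w$, then
\[
\rank(M_{n,n,m})\geq\frac{2p+1}{p+1}nm+n^2-w.
\]
\end{Lemma}
\begin{proof}
Let $\mathbf X$ be the tuple and put $u_i=\sum_j\alpha_i(X_j)e_j$. The map $T^p(\mathbf X)\otimes Id_m$ has rank $\binom{2p+1}{p}nm$, and by (\ref{dec}) it is given by
\[
\omega\otimes Y\mapsto\sum_{j=1}^{2p+1}(e_j\wedge\omega)\otimes X_jY=\sum_{i=1}^r(u_i\wedge\omega)\otimes\beta_i(Y)\gamma_i.
\]
The $i$-th summand on the right has rank at most $\binom{2p}{p}$, which is the rank of the exterior product with a non-zero vector on $\Lambda^p\CC^{2p+1}$. Hence at least $\binom{2p+1}{p}nm/\binom{2p}{p}=\frac{2p+1}{p+1}nm$ of the $u_i$ are non-zero. By the definition of weight, at least $n^2-w$ of them are zero.
\end{proof}

The Key Lemma will produce regular tuples of any order divisible by $p+1$. For $p\leq2$ we also need examples of the other orders.

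\begin{Lemma}\label{small}
If $p\in\{1,2\}$ and $s>p$, there is a regular $(2p+1)$-tuple of $s\times s$ matrices.
\end{Lemma}
\begin{proof}
Let $\zeta$ be a primitive $s$-th root of unity, let $U=\diag(1,\zeta,\dots,\zeta^{s-1})$, and let $V$ be the cyclic shift with $VU=\zeta UV$. Take $\mathbf X=(U,\dots,U^p,V,\dots,V^p,Id)$, and write $\eta$ for the maps (\ref{kos}) of the first $2p$ matrices. For $u,v$ of degrees $p,p-1$ not involving $e_{2p+1}$ we have
\[
T^p(\mathbf X)(u+e_{2p+1}\wedge v)=\eta u+e_{2p+1}\wedge(u-\eta v).
\]
So we must check that $\eta^2v=0$ forces $v=0$. Here
\[
\eta^2=\sum_{a,b=1}^p(e_a\wedge e_{p+b})\otimes[U^a,V^b],\qquad [U^a,V^b]=(1-\zeta^{ab})U^aV^b=(\zeta^{-ab}-1)V^bU^a.
\]
For $p=1$ we are done, since $[U,V]$ is invertible. For $p=2$ write $v=\sum_{j=1}^4e_j\otimes v_j$. The coefficients of $e_a\wedge e_3\wedge e_4$ and of $e_1\wedge e_2\wedge e_{2+b}$ in $\eta^2v=0$ give
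\[
Vv_4=(1+\zeta^a)V^2v_3,\qquad Uv_2=(1+\zeta^{-b})U^2v_1\qquad(a,b=1,2).
\]
As $\zeta\neq\zeta^2$, all the $v_j$ vanish.
\end{proof}

\begin{Remark}
For $p=n$ no tuple of $n\times n$ matrices is regular, so this case requires a separate argument. Indeed, given $y\neq0$, the tensor $\sum_je_j\otimes X_jy$ lies in $W\otimes\CC^n$ for some $n$-dimensional $W\subset\CC^{2n+1}$, and then $T^n(\mathbf X)$ kills $\Lambda^nW\otimes y$.
\end{Remark}

\section{Key Lemma}\label{kl}
We use the following form of a standard observation, see \cite[Lemma 2.2]{L}. Note that the test vector $v$ may have any number of non-zero coordinates.

\begin{Lemma}\label{pol}
Let $P$ be a polynomial on a vector space with given linear coordinates. Suppose that, for some vector $v$, the polynomial $\lambda\mapsto P(\lambda v)$ is non-zero of degree $d$. Then there is a coordinate subspace of dimension at most $d$ on which $P$ does not vanish identically.
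\end{Lemma}
\begin{proof}
Some monomial of degree $d$ occurs in $P$. Set to zero all the variables it does not contain.
\end{proof}

By the $s\times t$ \textit{corner} of a matrix we mean its upper left $s\times t$ submatrix.

\begin{Lemma}\label{key}
Let $q\geq0$ be an integer with $(p+1)q\leq n$. There is a tuple $(X_1,\dots,X_{2p+1})$ of $n\times n$ matrices, of weight at most $\big(\binom{2p+2}{p+1}-1\big)q$, whose corners of order $(p+1)q$ form a regular tuple.
\end{Lemma}
\begin{proof}
For $q=0$ take the zero tuple. Let $q\geq 1$. For $1\leq a,b\leq p+1$ and $k=a+b-1$, denote by
\[
T_{a,b}:\Lambda^{a-1}\CC^k\otimes\CC^{bq}\to\Lambda^a\CC^k\otimes\CC^{aq}
\]
the map (\ref{kos}) of the $aq\times bq$ corners of $X_1,\dots,X_k$. Its matrix is square, because $\binom{k}{a-1}b=\binom ka a$. We choose $X_1,X_2,\dots$ in turn so that every $T_{a,b}$ is invertible. The case $a=b=p+1$ is the required regularity.

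Let $k\geq1$, and suppose that $X_1,\dots,X_{k-1}$ have been chosen so that $T_{a,b}$ is invertible whenever $a+b\leq k$. Fix $a,b$ with $a+b=k+1$, and regard $P_{a,b}=\det T_{a,b}$ as a polynomial in $X_k$. We evaluate it at $X_k=\lambda E$, where $E$ has $Id_q$ as its $q\times q$ block in position $(a,b)$ and is zero elsewhere. Write $\Lambda^i$ for $\Lambda^i\CC^{k-1}$, and split the source and the target of $T_{a,b}$ as
\begin{gather*}
\big(\Lambda^{a-1}\otimes\CC^{(b-1)q}\big)\ \oplus\ \big(\Lambda^{a-1}\otimes\CC^{q}\big)\ \oplus\ \big((e_k\wedge\Lambda^{a-2})\otimes\CC^{bq}\big),\\
\big(\Lambda^{a}\otimes\CC^{aq}\big)\ \oplus\ \big((e_k\wedge\Lambda^{a-1})\otimes\CC^{q}\big)\ \oplus\ \big((e_k\wedge\Lambda^{a-1})\otimes\CC^{(a-1)q}\big),
\end{gather*}
where $\CC^q$ stands for the last block of $\CC^{bq}$ and of $\CC^{aq}$ respectively. A factor $e_k$ never disappears, and it can be created only by $\lambda E$, which kills $\CC^{(b-1)q}$ and maps the last block to the last block. Therefore
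\begin{equation}\label{tri}
T_{a,b}=
\begin{pmatrix}
T_{a,b-1} & * & 0\\
0 & \lambda\, Id & *\\
0 & 0 & -T_{a-1,b}
\end{pmatrix}.
\end{equation}
The first row and column are absent if $b=1$, and the last ones are absent if $a=1$. By induction the outer diagonal blocks are invertible. So $P_{a,b}(\lambda E)$ is a non-zero constant times $\lambda^d$, where $d=\binom{a+b-2}{a-1}q$ is the order of the middle block.

By Lemma \ref{pol}, $P_{a,b}$ is not identically zero on some coordinate subspace $V_{a,b}$ of dimension at most $\binom{a+b-2}{a-1}q$. Take for $X_k$ a general element of $\sum_{a+b=k+1}V_{a,b}$. Then all the $T_{a,b}$ with $a+b=k+1$ are invertible, which completes the induction.

All the $X_k$ lie in the coordinate subspace $\sum_{a,b}V_{a,b}$, whose dimension is at most
\[
\sum_{a,b=1}^{p+1}\binom{a+b-2}{a-1}q=\sum_{a=1}^{p+1}\binom{a+p}{p}q=\Big(\binom{2p+2}{p+1}-1\Big)q.\qedhere
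\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} and of (\ref{new})]
Suppose first that $p<n$, and put $q=\lfloor n/(p+1)\rfloor\geq1$. Apply Lemmas \ref{key} and \ref{count} with $(p+1)q$ in place of $n$. By Lemma \ref{peel}, each of the remaining $n-(p+1)q$ steps adds $2m$, so
\begin{equation}\label{exact}
\rank(M_{n,n,m})\geq(2n-q)m+(p+1)^2q^2-\Big(\binom{2p+2}{p+1}-1\Big)q.
\end{equation}
Since $q\leq\frac{n}{p+1}$ and $(p+1)^2q^2\geq(n-p)^2\geq n^2-2pn$, this proves (\ref{new}).

\smallskip
\textit{The case $3\leq p<n$.} Let $N=\binom{2p}{p+1}$. Then $N\geq\binom{2p}{2}\geq5p$ and $\binom{2p-2}{p-1}=\frac{p+1}{4p-2}N\leq\frac25N$. Hence
\[
\frac1{p+1}\binom{2p+2}{p+1}+2p=\Big(\frac2p+\frac2{p+1}\Big)N+2p\leq\frac76N+\frac25N<\frac85N<c_p,
\]
and (\ref{new}) implies (\ref{mp}).

\smallskip
\textit{The case $p\leq2$, $p<n$.} Here rounding $n$ down loses too much, so we fill in the missing block. Write $n=(p+1)q+s$, now with $q\geq0$ and $p<s\leq2p+1$. Take $\mathbf X$ from Lemma \ref{key}. Let $\mathbf G$ be the tuple of Lemma \ref{small}, placed in the lower right $s\times s$ block and extended by zeros.

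With respect to $\CC^n=\CC^{(p+1)q}\oplus\CC^s$, the upper left block of $T^p(\mathbf X+\lambda\mathbf G)$ is invertible. The variable $\lambda$ occurs only in the lower right block, and there its coefficient is invertible. So the determinant has degree exactly $\binom{2p+1}{p}s$ in $\lambda$. Apply Lemma \ref{pol} to the polynomial $\mathbf H\mapsto\det T^p(\mathbf X+\mathbf H)$, in the coordinates $\alpha_i(H_j)$ with $i\leq n^2$. We obtain a regular tuple $\mathbf X+\mathbf H$ of weight
\[
w\leq\Big(\binom{2p+2}{p+1}-1\Big)q+\binom{2p+1}{p}s.
\]
If $p=1$, then $w\leq5q+3s\leq3n$. If $p=2$ and $q\geq2$, then $w\leq19q+10s\leq8n$, because $2s\leq10\leq5q$. If $p=2$ and $q\leq1$, then $n\leq8$ and trivially $w\leq n^2\leq8n$. As $c_1=3$ and $c_2=8$, Lemma \ref{count} gives (\ref{mp}).

\smallskip
\textit{The case $p=n\geq 2$.} Lemmas \ref{peel} and \ref{two} give
\[
\rank(M_{n,n,m})\geq\Big(2n-\frac12\Big)m\geq\Big(2n-1+\frac1{n+1}\Big)m=\Big(1+\frac n{n+1}\Big)nm.
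\]
This implies (\ref{mp}), since $c_n\geq\binom{2n}{n+1}\geq n$.
\end{proof}

\begin{Remark}
When $p+1$ divides $n$ there is no rounding in (\ref{exact}). For $p=1,2,3$ we then find that $\rank(M_{n,n,n})$ is at least
\[
\frac52n^2-\frac52n\quad(2\mid n),\qquad \frac83n^2-\frac{19}3n\quad(3\mid n),\qquad \frac{11}4n^2-\frac{69}4n\quad(4\mid n).
\]
The closing remark of \cite{MR} states the bounds $\frac83n^2-7n$ and $\frac{11}4n^2-17n$, with no divisibility condition. These are separate from the main theorem of that paper, and we do not reprove them here.
\end{Remark}

\end{document}
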